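# How much damping does generalized Nash equilibrium seeking by double-integrator agents need?

Claude

*Autonomous unpublished manuscript*

This paper determines how far the damping gains can be lowered in the generalized Nash equilibrium seeking law of Cai, Nan and Gao. The pseudo-gradient is $\mu$-strongly monotone and $\kappa$-Lipschitz with $\kappa>\mu$, the constraint is $Ax=d$, and the agents' estimates are first taken to be exact. For a common gain, the worst-case threshold is exactly $\|A\|^2/\mu+\sqrt{(\kappa^2-\mu^2)/\mu}$. For individual gains, a matrix version of this threshold is sharp for quadratic games, but it is insufficient for nonlinear games: for every $\kappa>\mu$, a high-dimensional game satisfies it and has a periodic orbit. Nevertheless, the extra factor required by nonlinear games is at most 16, and it tends to 1 exponentially fast in $\kappa/\mu$. The sufficient conditions carry over to event-triggered communication on unbalanced digraphs when the left eigenvector is known and the consensus gains are large.

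**Key words:** aggregative games, coupled constraints, double-integrator agents, absolute stability, Kalman conjecture

## 1. Introduction

Agents with inertia can seek a generalized Nash equilibrium (GNE) by using their cost gradients and a Lagrange multiplier as forces, together with velocity damping. Sufficient gain conditions for laws of this type are given in [2, 3]. Cai, Nan and Gao [1] proposed an event-triggered version for unbalanced digraphs in which each agent has its own damping gain. Their theorem bounds the smallest gain from below, and leaves open how much damping is necessary.

Without constraints, Attouch and Maingé [4] found the sharp scalar damping condition for cocoercive operators. Here it gives $k>\kappa/\sqrt\mu$. The multiplier adds integral action, which relates the problem to PID control of uncertain second-order systems [5]. A damping restriction can be avoided by evaluating gradients at predicted positions [6]. This paper concerns gradients evaluated at actual positions, as in [1].

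Whether quadratic games are the worst case is a question of the same kind as the Kalman conjecture, which is false for general feedback systems [7]. For the present law, the answer depends on whether the gains are equal. The contributions are as follows.

1. With exact estimates, the sharp worst-case damping condition is found for quadratic games with arbitrary gains, and for nonlinear games with a common gain (Theorems 1 and 2).

2. For nonlinear games with individual gains, the quadratic condition becomes sufficient after multiplication by a factor that is exponentially close to 1 for large $\kappa/\mu$ (Theorem 3). The circle criterion and Zames–Falb multipliers [8] cannot give any finite factor (Remark 1).

3. The factor can never be taken equal to 1 (Theorem 4). The counterexample has many agents and a high-dimensional aggregator.

Section 2 formulates the problem. Section 3 proves the damping conditions and transfers them to the network. Section 4 constructs the counterexample, and Section 5 concludes.

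*Notations:* $\mathrm j$ is the imaginary unit and $\hat x$ is the Fourier transform of $x$. The space $\mathbb C^m$ is identified with $\mathbb R^{2m}$, with $\langle x,y\rangle=\mathrm{Re}\,x^*y$. The relation $f\asymp g$ means that $f/g$ lies between two positive absolute constants. GES stands for globally exponentially stable.

## 2. Problem formulation

Agent $i\in\{1,\dots,N\}$ has strategy $x_i\in\mathbb R^n$ and cost $J_i(x_i,\sigma(x))$, where $\sigma(x)=\sum_i\phi_i(x_i)$. The constraint is $Ax=d$, with $A=[A_1,\dots,A_N]$ and $d=\sum_id_i$. The pseudo-gradient $F$ has blocks $F_i(x)=G_i(x_i,\sigma(x))$.

**Assumption 1** *The costs and the maps $\phi_i$ are continuously differentiable, and $G_i,\phi_i$ are Lipschitz. The map $F$ is $\mu$-strongly monotone and $\kappa$-Lipschitz, with $\kappa>\mu>0$.*

**Assumption 2** *$A$ has full row rank.*

Both assumptions hold throughout. The second is weaker than the requirement in [1] that every $A_i$ have full row rank. They give a unique pair with $F(x^*)+A^T\lambda^*=0$ and $Ax^*=d$. The point $x^*$ is the variational GNE.

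Let $L$ be the Laplacian of a strongly connected digraph, and let $\xi^TL=0$, $\sum_i\xi_i=1$. The gain conditions of [1] are derived for the following loop, in which the eigenvector estimator is replaced by its limit:

$$
\begin{aligned}
\ddot x_i&=-k_i\dot x_i-G_i(x_i,\eta_i)-A_i^T\lambda_i,\\
\dot\lambda_i&=-\alpha(L\lambda^\circ)_i-z_i+\xi_i^{-1}(A_ix_i-d_i),\qquad \dot z_i=\alpha(L\lambda^\circ)_i,\\
\dot\eta_i&=-\beta(L\eta^\circ)_i+\xi_i^{-1}\tfrac{d}{dt}\phi_i(x_i).
\end{aligned}\tag{1}
$$

All gains are positive, and we initialize $z_i(0)=0$, $\eta_i(0)=\phi_i(x_i(0))/\xi_i$. The values $\lambda_i^\circ,\eta_i^\circ$ are those last broadcast. Agent $i$ broadcasts at time 0 and whenever their error reaches $\zeta_{i1}e^{-\zeta_{i2}t}$, where $\zeta_{i1},\zeta_{i2}>0$.

With exact estimates, (1) reduces to

$$
\ddot x+K\dot x+F(x)+A^T\lambda=0,\qquad\dot\lambda=Ax-d,\tag{2}
$$

where $K=\mathrm{diag}(k_iI_n)$. Define

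$$
b=\sqrt{\kappa^2/\mu^2-1},\qquad B=\mu^{-1/2}\lambda_{\min}(K-A^TA/\mu).
$$

**Definition 1** *$\Gamma(b)$ is the infimum of the numbers $\Gamma$ such that $B>\Gamma b$ makes (2) GES for all dimensions, all $K,A$, and all games with this value of $b$.*

The objective is to prove

$$
1<\Gamma(b)\le16\quad(b>0),\qquad\Gamma(b)\le1+3b^2e^{-b/10}\quad(b\ge20).\tag{3}
$$

In the proofs for (2), we move the equilibrium to the origin and take $\mu=1$. This is achieved by using the time $\sqrt\mu\,t$ and the data $\mu^{-1/2}K$, $\mu^{-1}F$, $\mu^{-3/4}A$, which preserves $b$ and $B$. Put $P=A^TA$ and $F(x)=x+H(x)$. Then $H$ is monotone and $H(0)=0$. Expanding $\|F(x)-F(x')\|^2$ shows that $H$ is $b$-Lipschitz.

Regard $u=H(x)$ as an input. At a frequency $\omega\neq0$, the linear part of (2) gives

$$
\hat u=\big(q-\mathrm j(\omega K-P/\omega)\big)\hat x,\qquad q=\omega^2-1.\tag{4}
$$

Consequently,

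$$
\langle\hat u,\hat x\rangle=q\|\hat x\|^2,\qquad\|\hat u\|^2=q^2\|\hat x\|^2+\|(\omega K-P/\omega)\hat x\|^2.\tag{5}
$$

If $B>0$ and $q\ge0$, then $K-P/\omega^2\succeq BI$, so

$$
\|\hat u\|^2\ge(q^2+B^2q+B^2)\|\hat x\|^2.\tag{6}
$$

**Lemma 1** *Let $B>0$. Then (2) is stable for $H=0$. Moreover, let $\Pi_\omega$ be a Hermitian form with bounded continuous coefficients such that:*

*(a) $\int\Pi_\omega(\hat x,\hat u)\,d\omega\ge0$ whenever $x\in L_2$ and $u=H(x)$, for every monotone $b$-Lipschitz $H$ with $H(0)=0$;*

*(b) for some $\epsilon>0$, $\Pi_\omega(\hat x,\hat u)\le-\epsilon\|\hat u\|^2$ on all pairs satisfying (4).*

*Then (2) is GES.*

**Proof.** Let $H=0$. A nonzero eigenvalue $s$, whose eigenvector has unit position component $x$, satisfies
$$s^3+(x^*Kx)s^2+s+x^*Px=0.$$
Since $x^*Kx>x^*Px\ge0$, the Routh–Hurwitz criterion gives $\mathrm{Re}\,s<0$. Zero is not an eigenvalue, by uniqueness of the equilibrium.

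The class in (a) is closed under multiplication by numbers in $[0,1]$. Hence the integral quadratic constraint theorem [9, Theorem 1] gives a finite $L_2$ gain from additive disturbances to the state. For a globally Lipschitz system, this implies GES [9, Proposition 1]. □

## 3. Damping conditions for GNE seeking

**Theorem 1** *If $F$ is affine and $B>b$, then (2) is GES. If $B\le b$, there is a quadratic aggregative game on the duplicated population, with data $K\oplus K$ and $A\oplus A$, for which (2) has a nonconvergent solution.*

**Proof.** Let $H$ be linear and $B>b$. An eigenvalue $\mathrm j\omega\ne0$ gives $\hat u=H\hat x$ in (4). Monotonicity forces $q\ge0$, and then (6) contradicts $\|H\|\le b$. Zero is not an eigenvalue either. The same holds for $\tau H$ with $0\le\tau\le1$, so stability follows from that of $H=0$.

For the converse, let $e$ be a real unit eigenvector of $K-P$ with eigenvalue $B$. Suppose first that $0\le B\le b$. Give the two copies the strategies $x,x'$, the aggregator $\sigma=(e^Tx,e^Tx')$, and the costs
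$$\tfrac12\|x_i\|^2+B\sigma_1\sigma_2,\qquad\tfrac12\|x_i'\|^2-B\sigma_1\sigma_2.$$
In the variable $x+\mathrm jx'$ we have $H=-\mathrm jBee^T$. Assumption 1 holds, and $x+\mathrm jx'=\exp(\mathrm jt)\,e$ is a solution by (4).

If $B<0$, take $H=0$ and suppose that (2) is stable. Then $f(s)=e^T(s^2I+sK+I+P/s)^{-1}e$ is a stable, strictly proper transfer function. The real part of $f(\mathrm j\omega)$ has the sign of $1-\omega^2$. The Kramers–Kronig relation gives
$$-\frac1B=\mathrm{Im}f(\mathrm j)=\frac2\pi\int_0^\infty\frac{\mathrm{Re}f(\mathrm j\omega)}{\omega^2-1}\,d\omega<0,$$
a contradiction. □

**Theorem 2** *Let $\underline k=\min_ik_i$ and $\rho=\|\sum_ik_i^{-1}A_iA_i^T\|$. If $\underline k(1-\rho/\mu)>b\sqrt\mu$, then (2) is GES. In particular, this holds if*
$$\underline k>k^*:=\frac{\|A\|^2}{\mu}+\sqrt{\frac{\kappa^2-\mu^2}{\mu}}.$$
*Conversely, fix $\mu,\kappa,\|A\|$ and a common gain $k\le k^*$. There is a two-agent game with invertible $A_i$ for which (2) has a nonconvergent solution. So does (1), with symmetric weights and equal thresholds, for all $\alpha,\beta$.*

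**Proof.** Since $P\preceq\rho K$, we have $B>0$. Also, (5) gives $\|\hat u\|^2\ge m(\omega^2)\|\hat x\|^2$, where $m(\theta)=\underline k^2(\theta-\rho)_+^2/\theta$. This function is convex and nondecreasing, and $\gamma=b^2/m(1)<1$. Take
$$\Pi_\omega=b^2\|\hat x\|^2-\|\hat u\|^2+\gamma m'(1)\langle\hat u,\hat x\rangle.$$
Condition (a) of Lemma 1 is immediate. On (4), the tangent inequality $m(1)+m'(1)q\le m(\omega^2)$ gives $\Pi_\omega\le-(1-\gamma)\|\hat u\|^2$.

For the converse, $B=k-\|A\|^2\le b$. Take $x_i\in\mathbb C$, $\sigma=x_1+x_2$, $A_i=\|A\|I_2/\sqrt2$, $d_i=0$, and
$$J_i=\tfrac12|x_i|^2+\max\{B,0\}\langle x_i,-\mathrm j\sigma\rangle.$$
Then $H$ is skew-symmetric with norm at most $b$, so Assumption 1 holds. If the two agents start in equal states, they remain equal. All Laplacian terms then vanish, and (1) coincides with (2). For $B\ge0$, $x_1=x_2=e^{\mathrm jt}$ is a solution. For $B<0$, the polynomial $s^3+ks^2+s+\|A\|^2$ has a root in the right half-plane. □

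For the numerical game of [1], with $\sigma=\sum_ix_i$, one has $\mu=2.2$, $\kappa=3.2$ and $\|A\|^2=5$. Thus $k^*<3.85$, below the gain 5 used there.

Individual gains require an inequality that uses values of $H$ away from the trajectory. Its proof adapts the averaging idea behind the transportation formula for monotone operators [10].

**Lemma 2** *Let $H$ be monotone and $b$-Lipschitz. Let $\mathbb E_\pm$ denote expectations under two square-integrable laws of $X$, and put $\mathbb E=(\mathbb E_++\mathbb E_-)/2$. Define*
$$Y=\tfrac12(\mathbb E_+-\mathbb E_-)X,\quad U=\tfrac12(\mathbb E_+-\mathbb E_-)H(X),\quad s=\mathbb E\langle H(X),X-\mathbb EX\rangle.$$
*Then $\|U\|^2+2b\langle U,Y\rangle\le b^2\|Y\|^2+4bs$.*

**Proof.** Put $m=\mathbb EX$. For any $w$, average the two inequalities
$$\mathbb E_\pm\langle H(X)-H(m\pm w),\,X-m\mp w\rangle\ge0.$$
With $D=\frac12(H(m+w)-H(m-w))$, which has norm at most $b\|w\|$, this gives
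$$s\ge\langle U,w\rangle+\langle D,Y-w\rangle\ge\langle U,w\rangle-\tfrac b2\big(\|w\|^2+\|Y-w\|^2\big).$$
Take $w=(U+bY)/(2b)$. □

**Theorem 3** *System (2) is GES if $B>b$ and*

$$
10b\int_0^\infty\frac{dq}{q^2+B^2q+B^2-b^2}\le1.\tag{7}
$$

*This holds if $B\ge16b$, and also if $b\ge20$ and $B\ge(1+3b^2e^{-b/10})b$.*

**Proof.** Let $p_\pm$ be probability densities on $\mathbb R$, and put $p=(p_++p_-)/2$, $h=(p_+-p_-)/2$. Apply Lemma 2 to $X=x(t-\tau)$, where $\tau$ has density $p_\pm$. Integration in $t$ and Plancherel's theorem show that the form

$$
|\hat h|^2\big(b^2\|\hat x\|^2-\|\hat u\|^2-2b\langle\hat u,\hat x\rangle\big)+4b(1-|\hat p|^2)\langle\hat u,\hat x\rangle\tag{8}
$$

satisfies condition (a) of Lemma 1.

We choose densities for which $\hat h$ vanishes on $[-1,1]$. For $y>0$ and a complex number $\zeta$ with $|\zeta|^2=0.99$, let
$$\pi_y(\tau)=\frac{y}{\pi(y^2+\tau^2)},\qquad\Theta(\tau)=e^{\mathrm j\tau}\frac{y+\mathrm j\tau}{y-\mathrm j\tau},\qquad p_\pm=\pi_y\,\mathrm{Re}\frac{1\pm\zeta\Theta}{1\mp\zeta\Theta}.$$
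For $k\ge1$, the function $\pi_y\Theta^k$ is $e^{\mathrm jk\tau}$ times an integrable rational function with its only pole at $-\mathrm jy$. Its Fourier transform is therefore supported in $[k,\infty)$. For $k=1$, the transform equals $2\nu ye^{-\nu y}$ at $\omega=1+\nu$, $\nu>0$.

Expanding in powers of $\zeta\Theta$ shows that $p_\pm$ are probability densities and that $\hat h=0$ on $[-1,1]$. By orthogonality, the mean of $|\hat h(1+\nu)|^2$ over $\arg\zeta$ is at least $3.96\,(\nu y)^2e^{-2\nu y}$.

Set
$$\Psi(\nu)=\frac q{q^2+B^2q+B^2-b^2},\qquad q=\nu(2+\nu).$$
Average (8) over $\arg\zeta$, and integrate against $10b\,\Psi(1/y)\,dy/y$. This measure has mass at most 1, by (7) and $d\nu/\nu\le dq/q$. Denote the resulting integrals of $|\hat h|^2$ and $1-|\hat p|^2$ by $W(\omega)$ and $V(\omega)$. Both are even, continuous, and take values in $[0,1]$.

Since $|d\log\Psi/d\log\nu|\le2$,
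$$W(1+\nu)\ge39.6\,b\,\Psi(\nu)\int_0^\infty ve^{-2v}\min\{v^2,v^{-2}\}\,dv.$$
The integrals over $(0,1)$ and $(1,\infty)$ exceed $0.0535$ and $0.0489$, respectively. Hence $W(1+\nu)\ge4b(1+\delta)\Psi(\nu)$ with $\delta=0.009$.

For $\epsilon>0$, the form
$$\Pi_\omega=(W+\epsilon)\big(b^2\|\hat x\|^2-\|\hat u\|^2\big)+(4bV+4b\delta-2bW)\langle\hat u,\hat x\rangle$$
satisfies (a). Using (6) when $q\ge0$, and $W=0$ when $q<0$, we obtain on (4)
$$\Pi_\omega\le\epsilon\big(b^2\|\hat x\|^2-\|\hat u\|^2\big)+4b\delta\min\{q,0\}\|\hat x\|^2.$$
Fix $B'\in(b,B)$. By (6) and continuity, there is $q_0>0$ such that $\|\hat u\|\ge B'\|\hat x\|$ for $q\ge-q_0$. With $\epsilon=4\delta q_0/b$, we get $\Pi_\omega\le-\epsilon(1-b^2/B'^2)\|\hat u\|^2$ at all frequencies. Lemma 1 now applies.

Finally, the integral in (7) is at most $\pi/(2\sqrt{B^2-b^2})$, which suffices when $B\ge16b$. If $B\ge(1+r)b$, splitting it at $q=b^2$ bounds it by $b^{-2}\big(1+\log(1+b^2/(2r))\big)$. For $r=3b^2e^{-b/10}$ and $b\ge20$, this is at most $1/(10b)$. □

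**Remark 1** *No finite bound on $\Gamma(b)$ follows from the monotonicity and Lipschitz inequalities between pairs of points on a trajectory or at the equilibrium. Fix any $B>0$. For small $\delta$, put $\omega^2=1-\delta^2$ and*
$$x=(e^{\mathrm j\omega t},\delta e^{2\mathrm j\omega t},\delta e^{3\mathrm j\omega t}),\quad K=\mathrm{diag}(B/\delta^2,B,B),\quad P=\mathrm{diag}(B\omega^2/\delta^2,0,0).$$
*Define $u$ by (4). The numbers $c_m=|e^{\mathrm jm\omega\tau}-1|^2$ satisfy $c_1\le2c_2+2c_3$ and $c_m\le m^2c_1$. It follows that increments satisfy $\langle\Delta u,\Delta x\rangle\ge0$ and $\|\Delta x+\Delta u\|^2\le(1+O(\delta^2))\|\Delta x\|^2$. The same holds relative to the origin. Thus this periodic motion passes all two-point tests, although Theorem 3 excludes it when $B\ge16b$. That such tests do not guarantee a monotone Lipschitz extension was observed in [11].*

**Proposition 1** *If (2) is GES, then for all sufficiently large $\alpha,\beta$, system (1) has no Zeno behavior and $x(t)\to x^*$ exponentially.*

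**Proof.** The right-hand side of (1) has linear growth and the broadcast errors are bounded. On finite intervals, derivatives are therefore bounded while thresholds stay away from zero. This excludes Zeno behavior.

Since $\xi^TL=0$, we have $\sum_i\xi_iz_i=0$ and $\sum_i\xi_i\eta_i=\sigma(x)$. Put
$$\bar\lambda=\textstyle\sum_i\xi_i\lambda_i,\qquad\tilde\lambda_i=\lambda_i-\bar\lambda,\qquad\tilde\eta_i=\eta_i-\sigma(x).$$
The error $\chi=(x-x^*,\dot x,\bar\lambda-\lambda^*)$ obeys (2) with a disturbance of size $O(\|\tilde\lambda\|+\|\tilde\eta\|)$. Let $y_i=\tilde\lambda_i+z_i-\xi_i^{-1}(A_ix_i^*-d_i)$, and let $e_1,e_2$ be the broadcast errors. Then
$$\dot y=-y+\tilde\lambda+O(\|\chi\|),\quad\dot{\tilde\lambda}=-\alpha L(\tilde\lambda+e_1)+\dot y,\quad\dot{\tilde\eta}=-\beta L(\tilde\eta+e_2)+O(\|\chi\|).$$

Use the norm $|f|=\sup_{t\le t_1}e^{\gamma t}\|f(t)\|$ with small $\gamma>0$. A globally Lipschitz GES system has finite gain in this norm, and $-L$ is Hurwitz on $\xi^\perp$. Hence, for $\alpha,\beta\ge1$,
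$$|\chi|+|y|\le C'+C(|\tilde\lambda|+|\tilde\eta|),$$
$$|\tilde\lambda|+|\tilde\eta|\le C'+C(\alpha^{-1}+\beta^{-1})(|\chi|+|y|+|\tilde\lambda|).$$
Neither constant depends on $t_1$, and $C$ does not depend on $\alpha,\beta$ or the initial data. For large $\alpha,\beta$, all four norms are bounded uniformly in $t_1$. □

## 4. A counterexample

**Theorem 4** *For every $\kappa>\mu>0$, there are a game with scalar strategies and aggregator $\sigma(x)=x$, and matrices $K,A$ with $B>b$, such that (2) has a nonconstant periodic solution. Hence $\Gamma(b)>1$.*

By Theorem 1, the Jacobian of this system is Hurwitz wherever it exists. In the construction, heavily damped constrained agents oscillate just below frequency 1 and drive the other agents just above it. The main task is to make this coupling monotone.

Let $M$ be a large even integer. Below, $C,C_0,c_0$ denote positive absolute constants, while $C_M$ may depend on $M$. For $\vartheta=(\varphi,\theta)\in[-\pi,\pi]^2$, define new vectors
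$$y(\vartheta)=\Big(\frac{e^{\mathrm j(\varphi+m\theta)}}{\sqrt{1+|m|}}\Big)_{m=-2M}^{0},\qquad z(\vartheta)=\Big(\frac{e^{\mathrm j(\varphi+m\theta)}}{\sqrt m}\Big)_{m=1}^{M}.$$
Let $\mathcal C$ be the convex hull of the pairs $(y(\vartheta),z(\vartheta))$, and let $(y_0,z_0)$ be the pair at $\vartheta=0$. Put
$$\psi_y=\langle y_0-y(\vartheta),y_0\rangle=\tfrac12\|y(\vartheta)-y_0\|^2,$$
and define $\psi_z$ likewise. For $a\in\mathbb C^M$, define the seminorm
$$\Delta(a)=\min_{e\in\mathbb C^{2M+1}}\ \sup_{\vartheta\ne0}\frac{|\langle z(\vartheta),a\rangle-\langle y(\vartheta),e\rangle|}{\psi_y(\vartheta)}.$$
Finally, let $g$ be a standard Gaussian vector in $\mathbb C^M=\mathbb R^{2M}$.

**Lemma 3** *Put $\ell_0=\log M$ and $\ell(\theta)=\log(1+M^2\theta^2)$.*

*(a) $\psi_y\asymp\psi_z\asymp\ell_0\varphi^2+\ell(\theta)$.*

*(b) Any two points of $\mathcal C$ satisfy $\|z-z'\|\le C_0+C_M\|y-y'\|$.*

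*(c) $\Delta(\mathrm jz_0)+\mathbb E\Delta(g)\le C\ell_0^{-1/6}$.*

**Proof.** (a) Splitting at $m=\pi/|\theta|$ and summing the cosine tail by parts gives
$$\sum_{m\le M}|e^{\mathrm jm\theta}-1|^2/m\asymp\ell(\theta).$$
The same holds with upper limit $M/2$ or $2M$. The upper bounds in (a) follow from the triangle inequality. For the lower bounds, use first
$$|e^{\mathrm jm\theta}-1|\le|e^{\mathrm j(\varphi+2m\theta)}-1|+|e^{\mathrm j(\varphi+m\theta)}-1|,$$
and then $|e^{\mathrm j\varphi}-1|\le|e^{\mathrm j(\varphi+m\theta)}-1|+|e^{\mathrm jm\theta}-1|$.

(b) Write $\langle z(\vartheta),a\rangle=\mathrm{Re}(e^{\mathrm j\varphi}f_a(\theta))$, where $f_a=\sum_m\bar a_mm^{-1/2}e^{\mathrm jm\theta}$. Subtracting $\langle y(\vartheta),e\rangle$ amounts to subtracting from $f_a$ an arbitrary polynomial with frequencies in $[-2M,0]$. Call such a polynomial *low*.

Let $D(a)$ be the least supremum norm of a function with the same positive Fourier coefficients as $f_a$. Extend $f_a$ analytically to the unit disk, and let $\mathsf P_\zeta$ be harmonic measure at $\zeta$. Fefferman's duality theorem, in terms of Garsia's norm [12, Chapter VI], gives
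$$D(a)\le C\sup_{|\zeta|<1}X_\zeta(a),\qquad X_\zeta(a)^2=\int|f_a-f_a(\zeta)|^2\,d\mathsf P_\zeta.$$
The Dirichlet norm of $f_a$ is $\|a\|$. It is conformally invariant and dominates $X_0$, so $X_\zeta(a)\le\|a\|$. Thus $D(a)\le C\|a\|$.

If $f_a$ has degree at most $M_1\le M$, convolution with the de la Vallée Poussin kernel yields a polynomial $r$ with

$$
r-f_a\text{ low},\qquad\deg r\le2M_1,\qquad\|r\|_\infty\le3D(a).\tag{9}
$$

Hence, for each unit vector $a$, there is $e$ with $\|e\|\le C_M$ and $|\langle z,a\rangle-\langle y,e\rangle|\le C$ on $\mathcal C$. This proves (b).

(c) We use two estimates. First, put $h=f_a-f_a|_{\theta=0}$ and subtract the low polynomial $f_a|_{\theta=0}+\bar h$. The remaining function of $\vartheta$ is $-2\sin\varphi\,\mathrm{Im}\,h$. By (a),

$$
\Delta(a)\le C\ell_0^{-1/2}\sup_{\theta\neq0}|h(\theta)|/\sqrt{\ell(\theta)}.\tag{10}
$$

Second, suppose $a_m=0$ for $m>M_1$, and put $\ell_1=\log(M/M_1)$. Subtract from $r$ in (9) a combination of $1$ and $e^{-\mathrm jM_1\theta}$ so that its value and derivative vanish at 0. By Bernstein's inequality, the result is bounded by $CD(a)\min\{1,M_1^2\theta^2\}$. Concavity of the logarithm gives $\ell(\theta)\ge2\ell_1\min\{1,M_1^2\theta^2\}$. Hence

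$$
\Delta(a)\le CD(a)/\ell_1.\tag{11}
$$

Choose $M_1$ with $\ell_1\asymp\ell_0^{2/3}$. Apply (11) to the coordinates $m\le M_1$, and (10) to the others. It suffices to bound $D$ by $C\sqrt{\ell_0}$ for the first part, and the supremum in (10) by $C\sqrt{\ell_1}$ for the second. For $\mathrm jz_0$, these bounds follow from $D(a)\le C\|a\|$ and Cauchy–Schwarz.

For the first part of $g$, each $X_\zeta$ is 1-Lipschitz in $g$, and $\mathbb EX_\zeta^2\le C\ell_0$. By Gaussian concentration [13], its maximum over an $M^{-2}$-net of the disk has mean at most $C\sqrt{\ell_0}$. The gradient of $X_\zeta^2$ in $\zeta$ is at most $CM\ell_0\|g\|^2$. Passing from the net to the disk therefore changes $\sup X_\zeta^2$ by at most $C\ell_0$ in mean.

For the second part, write $f$ for the associated function of $\theta$. At each point, $f,f',f''$ are Gaussian with standard deviations at most $C\sqrt{\ell_1}$, $CM$, $CM^2$. On $I_k=[k/M,(k+1)/M]$,
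$$\sup_{I_k}|f|\le|f(k/M)|+\int_{I_k}|f'|,$$
which has sub-Gaussian norm at most $C\sqrt{\ell_1}$. A union bound gives
$$\mathbb E\sup_k\frac{\sup_{I_k}|f|}{\sqrt{\log(2+|k|)}}\le C\sqrt{\ell_1}.$$
This controls the supremum in (10) for $|\theta|\ge1/M$. For smaller $|\theta|$, use $|h(\theta)|\le|\theta|\big(|f'(0)|+\int_{-1/M}^{1/M}|f''|\big)$ and $\ell(\theta)\asymp M^2\theta^2$. □

**Lemma 4** *For every $\Lambda>0$, there are $M$ and a function $\Phi(y,z)$ with Lipschitz gradient such that:*

*(a) $\Phi$ is concave in $y$ and convex in $z$, and $\nabla_z\Phi$ is 1-Lipschitz in $z$;*

*(b) $\Phi$ is unchanged when each coordinate $m$ is multiplied by $e^{\mathrm j(\varphi+m\theta)}$;*

*(c) at some point $w$ with nonzero coordinates, the map $T=(-\nabla_y\Phi,\nabla_z\Phi)$ satisfies $T_m(w)=\gamma_mw_m$, where $\mathrm{Re}\,\gamma_m<0$ for $m\le0$ and $|\gamma_m-(1-\mathrm j\Lambda)|<1$ for $m\ge1$.*

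**Proof.** Put $c=1-\mathrm j\Lambda$ and $R=2C_0|c|$. We choose $M$ large, and then $\tau>0$ small. Define
$$\Phi_0(y,z)=\max_{(y',z')\in\mathcal C}\Big\{\langle cz',z\rangle-\frac{\|y-y'\|^2}{2\tau}\Big\},\qquad\Phi(y,z)=\mathbb E\,\Phi_0(y,z+Rg).$$
Both functions are concave in $y$, convex in $z$, and invariant as in (b).

The function $\Phi_0+\|y\|^2/(2\tau)$ is a maximum of affine functions with bounded slopes. Thus $\nabla_y\Phi_0=(y'-y)/\tau$ is Lipschitz in $y$, and $\nabla_z\Phi_0=cz'$ almost everywhere, where $(y',z')$ is a maximizer. Gaussian convolution in $z$ then makes the full gradient Lipschitz.

Let $(y_1,z_1)$ and $(y_2,z_2)$ be maximizers at $(y,z)$ and $(y,z+Rg)$. Their optimality conditions give
$$\|y_2-y_1\|^2\le\tau\langle c(z_2-z_1),Rg\rangle.$$
By Lemma 3(b), $\|z_2-z_1\|\le C_0+O(\sqrt{\tau\|g\|})$, uniformly in $(y,z)$. Since $\nabla_z^2\Phi=R^{-1}\mathbb E[c(z_2-z_1)g^T]$, its norm is at most $\frac12+O(\sqrt\tau)$. This proves (a).

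For (c), let $Q(a)$ be the least-norm minimizer in the definition of $\Delta(a)$. It satisfies
$$Q(-a)=-Q(a),\qquad Q(\bar a)=\overline{Q(a)},\qquad\|Q(a)\|\le C_M\|a\|.$$
In particular, $Q(\mathrm jz_0)$ is purely imaginary. Choose $c_0$ with $\psi_z\ge2c_0\psi_y$, and set
$$e_g=\Lambda Q(\mathrm jz_0)+Q(R\bar cg)+\big(c_0-\Lambda\Delta(\mathrm jz_0)-\Delta(R\bar cg)\big)y_0.$$
The definition of $\Delta$ gives

$$
\langle c(z'-z_0),z_0+Rg\rangle\le\langle e_g,y'-y_0\rangle-\tfrac12\langle z_0-z',z_0\rangle\tag{12}
$$

at every pair $(y',z')=(y(\vartheta),z(\vartheta))$. The inequality is affine, so it holds on $\mathcal C$.

The number $R$ does not depend on $M$. By Lemma 3(c), we can therefore fix $M$ so that $\bar e=\mathbb Ee_g$ has real part $c_1y_0$ with $c_1>0$.

Let $y_*$ maximize $\Phi(y,z_0)-\langle\bar e,y-y_0\rangle$. The maximum exists and is at least $\Phi(y_0,z_0)\ge\langle cz_0,z_0\rangle$. Let $(y',z')$ be the maximizer at $(y_*,z_0+Rg)$. By (12),
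$$0\le\mathbb E\Big[\langle e_g,y'-y_*\rangle-\frac{\|y'-y_*\|^2}{2\tau}-\tfrac12\langle z_0-z',z_0\rangle\Big].$$
Young's inequality yields
$$\mathbb E\Big[\frac{\|y'-y_*\|^2}{4\tau}+\tfrac12\langle z_0-z',z_0\rangle\Big]\le\tau\,\mathbb E\|e_g\|^2.$$
By Lemma 3(a) and convexity, $\|y'-y_0\|^2+\|z'-z_0\|^2\le C\langle z_0-z',z_0\rangle$ on $\mathcal C$. Hence, as $\tau\to0$,
$$y_*\to y_0,\qquad\nabla_z\Phi(y_*,z_0)\to cz_0,$$
while $\nabla_y\Phi(y_*,z_0)=\bar e$. The point $w=(y_*,z_0)$ satisfies (c) for small $\tau$. □

**Proof of Theorem 4.** Take $\mu=1$. Put $\Lambda_0=(2\kappa+2)/b$, and apply Lemma 4 with $\Lambda=\Lambda_0+b+1$. For a small rational $\epsilon>0$ and $-2M\le m\le M$, define
$$\omega_m=1+\epsilon(m-\tfrac12),\qquad s_m=\sqrt{\frac{\omega_m^2-1}{\mathrm{Re}\,\gamma_m}}=O(\sqrt\epsilon).$$
The radicand is positive by Lemma 4(c). Let $b_m=b-\Lambda_0s_m^2$ for $m\ge1$, and $b_m=0$ otherwise. With $S=\mathrm{diag}(s_m)$ and $\mathcal B=\mathrm{diag}(b_m)$, set
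$$F(x)=x-\mathrm j\mathcal Bx+S\,T(Sx).$$

*The game.* Assign one agent to each real coordinate $x_i$, with cost
$$\tfrac12x_i^2+x_i(-\mathrm j\mathcal Bx)_i\pm\Phi(Sx).$$
The sign is positive for the modes $m\ge1$ and negative for the others. The pseudo-gradient is $F$. Since $T$ is monotone, $F$ is 1-strongly monotone.

*The Lipschitz constant.* Split an increment $\delta$ of $x$ into parts $\delta_-$ for $m\le0$ and $\delta_+$ for $m\ge1$. By Lemma 4(a), the increment of $\nabla_z\Phi(Sx)$ is at most $\|S\delta_+\|+C'\|S\delta_-\|$. Here and below, $C'$ is independent of $\epsilon$. Also, $b_m^2\le b^2-b\Lambda_0s_m^2$ for $m\ge1$ and small $\epsilon$. Expanding the square and applying Young's inequality gives
$$
\begin{aligned}
\|F(x+\delta)-F(x)\|^2-\kappa^2\|\delta\|^2\le{}&-b^2\|\delta_-\|^2+C'\|S\delta_-\|^2\\
&-(b\Lambda_0-2\kappa-1-C'\epsilon)\|S\delta_+\|^2.
\end{aligned}
$$
The right-hand side is nonpositive for small $\epsilon$. Fix such an $\epsilon$.

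*The gains.* Give both agents of mode $m$ the gain $k_m$, and choose $k_m,P_m$ with

$$
k_m\omega_m-P_m/\omega_m=b_m-s_m^2\,\mathrm{Im}\,\gamma_m.\tag{13}
$$

For $m\ge1$, take $P_m=0$. Then $k_m\omega_m>b(1+s_m^2)$, and $s_m^2>(\omega_m^2-1)/2>\omega_m-1$. Thus $k_m>b$.

For $m\le0$, take $k_m$ large and solve (13) for $P_m$. Then $P_m>0$ and $k_m-P_m=k_m(1-\omega_m^2)+O(1)>b$. The constraints $\sqrt{P_m}\,x_m=0$ for $m\le0$ define a matrix $A$ of full row rank, and $B>b$.

*The orbit.* Put $x_m(t)=s_m^{-1}w_me^{\mathrm j\omega_mt}$. By Lemma 4(b,c),
$$H_m(x(t))=(s_m^2\gamma_m-\mathrm jb_m)\,x_m(t).$$
The definition of $s_m$ and (13) show that (4) holds in every mode. With $\lambda_m=\sqrt{P_m}\,x_m/(\mathrm j\omega_m)$, this gives a solution of (2). All frequencies are rational, so it is periodic. □

## 5. Conclusion

With exact estimates, quadratic games are the worst case for a common damping gain. With individual gains they are not, but the required factor satisfies the bounds (3). The sufficient conditions also hold for the event-triggered loop (1) with large consensus gains.

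The online eigenvector estimator of [1] has not been analyzed here, and Theorem 4 concerns system (2) only. Its proof gives no explicit lower bound on $\Gamma(b)-1$. The exact decay of this gap, and whether it persists with a single coupled constraint, remain open.
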